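# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR ADAPTIVE REGRESSION UNDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel and Comte bounded the risks of a penalized projection estimator and of a penalized mean-square estimator in regression with a censored response. We give an elementary proof of both bounds. It uses neither Talagrand's inequality, nor an exponential bound for the Kaplan-Meier estimator, nor an equivalence between empirical and integral norms. The remainder improves from $\sqrt{\ln n}/n$ to $1/n$, the moment assumption disappears, and the models may have any dimension up to $n$. The mean-square penalty contains a factor $1/f_0$, which appears in the original proof but not in the original statement. An example shows that it is needed.

*AMS Classification:* 62G08; 62N01.

*Keywords and phrases.* Adaptive estimation. Kaplan-Meier weights. Leverage. Oracle inequality. Right-censoring.

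## 1. Introduction

A censored response can be replaced by a reweighted one with the same conditional mean. This device goes back to Koul *et al.* [14], and transformations of this kind were used for nonparametric smoothing by Fan and Gijbels [10]. For complete data, the choice of an approximation space by penalization was developed by Barron *et al.* [4] and, in regression, by Baraud [2, 3].

Brunel and Comte [6] combined the two methods. Their main results, Theorems 4.1 and 5.1, are oracle inequalities for a projection estimator and a mean-square estimator. They later considered additive models [7] and current status data [8]. The proofs in [6] rest on three imported results: Talagrand's inequality [19], the exponential bound of Bitouzé *et al.* [5] for the Kaplan-Meier estimator, and Baraud's comparison of empirical and integral norms [3]. Each of the last two leaves an exceptional event that needs its own study.

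We replace all three by direct computations.

- The Kaplan-Meier weights enter only through the sum of their squared relative errors. This sum is the final value of a process whose drift is at most one.
- Every supremum to be controlled is the Euclidean norm of a sum of independent vectors. One Taylor expansion bounds its Laplace transform.
- Given the design, the variance of a least-squares fit is a weighted sum of leverages. It can be bounded even when the Gram matrix is singular.

Several ingredients are borrowed. Martingale calculus for product-limit estimators is classical (Gill [12]). Lemma 3.2 is not a new inequality: up to constants it follows from [19], and Janz [13] gives martingale inequalities of the same type. Our proof of it combines the exchange argument of Chatterjee [9] with a smoothing of the norm, in the spirit of Pinelis [18]. Bounding a mean leverage by exchangeability is an idea of Forster and Warmuth [11]; see also Mourtada [17]. Overfitting by dimension-based penalties under heteroscedasticity, which underlies our example, was studied by Arlot [1].

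Section 2 describes the model and the spaces. Section 3 defines the estimators and states three tools. The oracle inequalities are stated, and compared with those of [6], in Sections 4 and 5. Section 6 contains the proofs.

## 2. Preliminaries on the observations and the spaces

### 2.1. The censored regression model

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. in $[0,1]^d\times\mathbb R^+$, and let $X_i$ have density $f$. The censoring times $C_i\ge0$ are i.i.d., independent of these pairs, with survival function $\bar G$. For a fixed $T>0$, put $Y_{i,T}=Y_i\wedge T$. One observes
$$X_i,\qquad Z_i=Y_{i,T}\wedge C_i,\qquad \delta_i=\mathbf 1_{\{Y_{i,T}\le C_i\}}.$$
The functions to be estimated are $r_T(x)=\mathbb E(Y_{1,T}\mid X_1=x)$ and $\psi=r_Tf$. As in [6], we assume
$$c_G=\bar G(T)>0,\qquad c_F=\mathbb P(Y_1>T)>0,\qquad \mathbb P(C_1=Y_{1,T})=0.$$
The last condition is used there in the equivalent form $\mathbb E(\delta_1\mid X_1,Y_{1,T})=\bar G(Y_{1,T})$. Set
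$$W_i=\frac{\delta_iZ_i}{\bar G(Z_i)},\qquad B=\frac T{c_G},\qquad \sigma^2=\mathbb EW_1^2,\qquad p=\frac{\sigma^2}{B^2}.$$
Then $0\le W_i\le B$ and $\mathbb E(W_i\mid X_i)=r_T(X_i)$. Since $W_i=B$ when $Y_i\wedge C_i>T$, we have $p\ge c_Fc_G$.

We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1]^d)$, and $\|t\|_n^2=n^{-1}\sum_it(X_i)^2$. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$.

### 2.2. The collections of models

The univariate spaces are those of [6]: trigonometric polynomials [T], dyadic piecewise polynomials of degree at most $r$ [DP], and compactly supported wavelet spaces [W]. For $d>1$, one takes tensor products or additive models. Families [T] and [DP] may be mixed, one being fixed for each coordinate.

The models $S_m$, $m\in\mathcal M_n$, have dimensions $D_m$ and lie in a largest model $\mathcal S_n$ of dimension $N_n\le n$. They satisfy
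$$\|t\|_\infty^2\le\Phi_0^2D_m\|t\|^2,\qquad t\in S_m. \tag{2.1}$$
Equivalently, $|\varphi(x)|^2\le\Phi_0^2D_m$, where the vector $\varphi$ lists an orthonormal basis of $S_m$. In particular $\Phi_0\ge1$.

Since the univariate families are nested, all the models are spanned by subsets of one orthonormal system. Moreover, at most $j^d$ models have dimension at most $j$, so
$$\sum_m e^{-\beta\sqrt{D_m}}\le\sum_{j\ge1}j^de^{-\beta\sqrt j}<\infty\qquad(\beta>0). \tag{2.2}$$
We call the collection a *chain* if it is totally ordered by inclusion. This is the case treated in the proofs of [6].

### 2.3. The constant $\Phi_0$ for wavelets

For [T] and [DP], $\Phi_0$ is any constant satisfying (2.1). For [W], no value is given in [6], and we fix one as follows.

By compactness of the supports, the restrictions of a univariate wavelet space to the dyadic cells of its resolution, rescaled to $[0,1)$, lie in one finite-dimensional space $E$ of bounded continuous functions. This space does not depend on the resolution. Replace each univariate space by the space of all functions that are piecewise in $E$. This enlarges $S_m$ to a space $\tilde S_m$ such that, on each box $I$ of the grid,
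$$\dim\tilde S_m\le K_1D_m,\qquad \sup_I t^2\le \frac{K_2}{\mathrm{vol}(I)}\int_It^2\quad(t\in\tilde S_m). \tag{2.3}$$
The second bound is the equivalence of norms on $E^{\otimes d}$. The constants $K_1,K_2$ depend only on $E$ and $d$. As (2.1) persists when $\Phi_0$ increases, we take $\Phi_0^2\ge K_1K_2$. Remark 5.2 says when this choice matters.

## 3. The two estimators and three tools

### 3.1. The contrasts

Censoring is estimated by the modified Kaplan-Meier estimator of Lo *et al.* [15]:
$$\hat{\bar G}(t)=\prod_{Z_{(i)}\le t}\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\delta_{(i)}},\qquad \hat W_i=\frac{\delta_iZ_i}{\hat{\bar G}(Z_i)}.$$
The projection and mean-square contrasts are
$$\gamma_n(t)=\|t\|^2-\frac2n\sum_i\hat W_it(X_i),\qquad \gamma_n^{MS}(t)=\frac1n\sum_i\big(\hat W_i-t(X_i)\big)^2.$$
Minimizing the contrast plus $\mathrm{pen}(m)$, over $m\in\mathcal M_n$ and $t\in S_m$, defines $\tilde\psi$ in the first case and $\tilde r$ in the second.

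### 3.2. Tools

Put $\rho(t)=\bar G(t)/\hat{\bar G}(t)-1$ and $\rho_i=\delta_i\rho(Z_i)$, so that
$$\hat W_i=W_i+\rho_iW_i.$$

**Lemma 3.1.** *The variable $A=\sum_i\rho_i^2$ satisfies $\mathbb EA\le\ln(1/c_G)$ and $\mathbb E(1+A)^2\le c_G^{-27}$.*

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_n$ be independent vectors of a Euclidean space, and let $w,V>0$. Assume that, for every vector $u$,*
$$|\xi_i|^2\le w,\qquad \sum_i\mathbb E\langle u,\xi_i\rangle^2\le w|u|^2,\qquad \sum_i\mathbb E|\xi_i|^2\le V.$$
*Then $\zeta=\sum_i(\xi_i-\mathbb E\xi_i)$ satisfies, with a numerical constant $c$,*
$$\mathbb E\big(|\zeta|^2-16V\big)_+\le\min\big\{V,\ c\,w\,e^{-\sqrt{V/w}/8}\big\}.$$

The third tool is the usual deterministic step of model selection.

**Lemma 3.3.** *Let $y,\theta$ be points and $F_k$ finite-dimensional subspaces of a Hilbert space. Let $(\hat k,\hat\theta)$ minimize $\|y-s\|^2+\mathrm{pen}(k)$ over $k$ and $s\in F_k$. Fix $m$ and $t\in F_m$, and let $Q_k$ be the orthogonal projector onto $F_k+\mathbb Rt$. Then*
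$$\|\hat\theta-\theta\|^2\le3\|t-\theta\|^2+2\,\mathrm{pen}(m)+2\max_k\big\{4\|Q_k(y-\theta)\|^2-\mathrm{pen}(k)\big\}.$$

## 4. Risk of the projection estimator

Let $\psi_m$ be the orthogonal projection of $\psi$ onto $S_m$.

**Theorem 4.1.** *Assume $f\le f_1$, and let $\mathrm{pen}(m)=\kappa\Phi_0^2\sigma^2D_m/n$ with $\kappa\ge512$. Then*
$$\mathbb E\|\tilde\psi-\psi\|^2\le\min_{m}\big\{3\|\psi_m-\psi\|^2+4\,\mathrm{pen}(m)\big\}+\frac Cn.$$
*For a chain, $C$ depends only on $\Phi_0,f_1,T$ and $c_G$. Otherwise it may also depend on $c_F$ and $d$.*

This contains Theorem 4.1 of [6]. There the remainder is of order $\sqrt{\ln n}/n$, the $Y_i$ have eight moments, and $N_n$ is further restricted, to order $\sqrt n$ in the case of [T].

## 5. Risk of the mean-square estimator

Let $r_m$ be the orthogonal projection of $r_T$ onto $S_m$.

**Theorem 5.1.** *Assume $0<f_0\le f\le f_1$, and let $\mathrm{pen}(m)=\kappa f_0^{-1}\Phi_0^2\sigma^2D_m/n$ with $\kappa\ge2688$. Then*
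$$\mathbb E\|\tilde r-r_T\|_n^2\le\min_m\big\{3f_1\|r_m-r_T\|^2+2\,\mathrm{pen}(m)\big\}+\frac Cn,$$
*where $C$ depends only on $\Phi_0,f_0,T,c_G,c_F$ and $d$.*

This is Theorem 5.1 of [6], with the same improvements as above and with the penalty reached in the last line of its proof. The printed statement omits $f_0^{-1}$. It also does not list $T$ and $c_F$ among the parameters of the constants, although both enter its proof. The factor $f_0^{-1}$ cannot be dropped.

**Proposition 5.1.** *Let $\kappa,K>0$, and use dyadic histograms with the penalty $\kappa\Phi_0^2\sigma^2D_m/n$, where $\Phi_0=1$. There is a distribution with $0<f_0\le f<2$, and with $r_T$ in the two-cell model, for which $\mathbb E\|\tilde r-r_T\|_n^2$ stays bounded away from zero along a sequence $n\to\infty$ with $N_n\le n/K$.*

**Remark 5.1.** When $N_n\le pn$, the proof of Theorem 5.1 is complete in Section 6.5 and uses only (2.1) and (2.2). This covers $N_n=o(n)$, for $n$ large. Larger models are treated in Section 6.6.

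The statement in [6] allows $N_n$ proportional to $n$, but its Lemma 6.3 on the equivalence of norms does not hold in that range. Indeed, for a uniform design and $n/j$ cells, a given cell is empty with probability tending to $e^{-j}$.

**Remark 5.2.** The choice of $\Phi_0$ in Section 2.3 is used only in Theorem 5.1, and only for wavelet models with $D_m>pn$. The univariate wavelet spaces of [6] have dimension at most $n^{(\ln2)/2}$. For large $n$, such models therefore occur only among tensor products with $d\ge3$. For those, if a smaller $\Phi_0$ is preferred, our $\kappa$ must be multiplied by the basis constant $K_1K_2/\Phi_0^2$.

**Remark 5.3.** Both theorems remain true, with a larger numerical factor in front of $\mathrm{pen}(m)$, when the selection rule uses $4\hat\sigma^2=4n^{-1}\sum_i\hat W_i^2$ in place of $\sigma^2$. This is the random penalty of Theorem 4.2 of [6]. See Section 6.8.

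## 6. Proofs

### 6.1. Proof of Lemma 3.1

We first reduce to exponential censoring. Let $h=-\ln\bar G$, and realize $C_j=\inf\{t:h(t)\ge E_j\}$ with $E_j$ standard exponential. Then $C_j\le Y_{i,T}$ if and only if $E_j\le h(Y_{i,T})$, and equality has probability zero on both sides. Replacing $(Y_{i,T},C_i)$ by $(h(Y_{i,T}),E_i)$ thus preserves the $\delta_i$ and the order between censored and uncensored observations. Hence it preserves the $\rho_i$.

We may therefore assume that $\bar G(t)=e^{-t}$ and, after conditioning, that the lifetimes are fixed numbers in $[0,t_0]$, where $t_0=\ln(1/c_G)$. Put
$$R(t)=\#\{i:Z_i>t\},\qquad M(t)=1+\rho(t),\qquad A(t)=\sum_{Z_i\le t}\rho_i^2+R(t)\rho(t)^2.$$
Then $A(0)=0$ and $A(t_0)=A$. These processes are bounded, since $0\le M\le n+1$.

An uncensored observation leaves $A(t)$ unchanged, because it moves one term $\rho^2$ into the sum. Between observations $M'=-M$, so $A'=-2R\rho M$. Censorings occur at rate $R$. Each one multiplies $M$ by $1+1/R$ and lowers $R$ by one, so it changes $A(t)$ by
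$$J=(R-1)\Big(\rho+\frac MR\Big)^2-R\rho^2=-\rho^2+2\Big(1-\frac1R\Big)\rho M+\frac{R-1}{R^2}M^2.$$
The drift of $A(t)$ is zero when $R=0$. Otherwise it equals
$$RJ-2R\rho M=-R\rho^2-2\rho M+\Big(1-\frac1R\Big)M^2\le M^2-2\rho M=1-\rho^2\le1.$$
Integration gives $\mathbb EA\le t_0$.

For the second moment, $R\rho^2\le A(t)$ and $R\ge1$ give
$$\sqrt R\,|J|\le\big(\sqrt{A(t)}+M\big)^2\le\big(1+2\sqrt{A(t)}\big)^2\le5\big(1+A(t)\big).$$
The drift of $(1+A(t))^2$ is thus at most $2(1+A(t))+RJ^2\le27(1+A(t))^2$. Gronwall's lemma yields $\mathbb E(1+A)^2\le e^{27t_0}$. □

### 6.2. Proof of Lemma 3.2

The bound by $V$ holds because $\mathbb E|\zeta|^2\le V$. For the other bound, rescale so that $w=1/4$, and write $V=a^2$. The vectors $\eta_i=\xi_i-\mathbb E\xi_i$ satisfy
$$|\eta_i|\le1,\qquad \sum_i\mathbb E\langle u,\eta_i\rangle^2\le|u|^2,\qquad\sum_i\mathbb E|\eta_i|^2\le a^2.$$

Let $\nu(x)=(a^2+|x|^2)^{1/2}$. Its gradient $u(x)=x/\nu(x)$ has norm at most $1$, and its Hessian lies between $0$ and $I/a$. Fix $0\le\lambda\le1/3$ and put $\Psi=e^{\lambda\nu}u$. If $|x-\zeta|\le2$, then $e^{\lambda\nu(x)}\le2e^{\lambda\nu(\zeta)}$ and $|u(x)-u(\zeta)|\le2/a$. For such $x$ and every vector $h$,
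$$\langle h,D\Psi(x)h\rangle\le2e^{\lambda\nu(\zeta)}\Big(\frac{|h|^2}a+2\lambda\langle u(\zeta),h\rangle^2+\frac{8\lambda|h|^2}{a^2}\Big). \tag{6.1}$$

Let $\eta_i'$ be a copy of $\eta_i$, independent of everything else. Exchanging the two, and using $\mathbb E\eta_i'=0$, we get
$$\mathbb E\langle\eta_i,\Psi(\zeta)\rangle=\mathbb E\big\langle\eta_i',\Psi(\zeta-\eta_i+\eta_i')-\Psi(\zeta-\eta_i)\big\rangle.$$
Apply (6.1) along this segment with $h=\eta_i'$, integrate out $\eta_i'$, and sum over $i$. This gives
$$\mathbb E\langle\zeta,\Psi(\zeta)\rangle\le(2a+20\lambda)\,\mathbb Ee^{\lambda\nu(\zeta)}.$$
Since $\nu(x)\le a+\langle x,u(x)\rangle$, the derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda\nu(\zeta)}$ is at most $3a+20\lambda$. Hence $\mathbb Ee^{|\zeta|/3}\le e^{a+10/9}$.

Finally, $8ay+y^2\le(9a+5)e^{y/3}$ for $y\ge0$. With $y=|\zeta|-4a$ we obtain
$$\mathbb E(|\zeta|^2-16a^2)_+\le(9a+5)e^{10/9-a/3}\le c'e^{-a/4}$$
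for a numerical $c'$. This is the claim, as $a=\frac12\sqrt{V/w}$. □

### 6.3. Proof of Lemma 3.3

By minimality,
$$\|\hat\theta-\theta\|^2\le\|t-\theta\|^2+\mathrm{pen}(m)-\mathrm{pen}(\hat k)+2\langle y-\theta,\hat\theta-t\rangle.$$
As $\hat\theta-t\in F_{\hat k}+\mathbb Rt$, the last term is at most $4\|Q_{\hat k}(y-\theta)\|^2+\frac14\|\hat\theta-t\|^2$. It remains to use $\|\hat\theta-t\|^2\le2\|\hat\theta-\theta\|^2+2\|t-\theta\|^2$ and to rearrange. □

### 6.4. Proof of Theorem 4.1

Let $y$ minimize $\gamma_n$ over $\mathcal S_n$, so that $\gamma_n(t)=\|y-t\|^2-\|y\|^2$ on $\mathcal S_n$. Let $P_k$ be the projector onto $S_k$, and put
$$z=y-\psi,\qquad V_k=\Phi_0^2\sigma^2D_k,\qquad w=B^2\max(\Phi_0^2,f_1).$$

Let $\varphi$ list an orthonormal basis of $S_k$. By (2.1), $D_k\le n$ and $f\le f_1$, the vectors $\xi_i=W_i\varphi(X_i)/\sqrt n$ satisfy the assumptions of Lemma 3.2 with parameters $w,V_k$. So do the matrices $\xi_i'=\xi_i\xi_i^\top/\sqrt w$, because $|\xi_i'|\le|\xi_i|$ and $\langle U,\xi_i'\rangle^2\le|U\xi_i|^2$ for every matrix $U$. Call the two centered sums $\zeta_k$ and $\zeta_k'$.

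The coordinate vector of $\sqrt nP_kz$ is $\zeta_k+\sum_i\rho_i\xi_i$. By the Cauchy-Schwarz inequality,
$$\Big|\sum_i\rho_i\xi_i\Big|^2\le A\,\Big\|\sum_i\xi_i\xi_i^\top\Big\|_{\rm op}\le A\big(w+\sqrt w\,|\zeta_k'|\big)\le\frac w2(1+A)^2+|\zeta_k'|^2.$$
Thus $n\|P_kz\|^2\le2|\zeta_k|^2+2|\zeta'_k|^2+w(1+A)^2$, and
$$\Xi:=\max_k\big(n\|P_kz\|^2-128V_k\big)_+\le w(1+A)^2+2\sum_k\Big[(|\zeta_k|^2-16V_k)_++(|\zeta_k'|^2-16V_k)_+\Big].$$
Lemmas 3.1 and 3.2, together with (2.2), give $\mathbb E\,\Xi\le C$.

For a chain, the sum may be restricted to the largest model in each range $2^j\le D_k<2^{j+1}$. Indeed, passing to that model increases $\|P_kz\|$ and at most doubles $V_k$. Use the first bound of Lemma 3.2 when $V_k\le w$, and the second otherwise. The expected sum is then at most a numerical multiple of $w$, so $c_F$ and $d$ do not enter.

Now apply Lemma 3.3 with $\theta=\psi$ and $t=\psi_m$. As the models are spanned by subsets of one orthonormal system, $\|Q_kz\|^2\le\|P_kz\|^2+\|P_mz\|^2$. The maximum in that lemma is therefore at most $\mathrm{pen}(m)+8\,\Xi/n$. Taking expectations ends the proof. □

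### 6.5. Proof of Theorem 5.1

Identify a function with its vector of values at $X_1,\dots,X_n$, and let $H_k$ be the projector of $\mathbb R^n$ onto the image of $S_k$. Put
$$\varepsilon_i=W_i-r_T(X_i),\qquad v_i=\mathbb E(\varepsilon_i^2\mid X_i),\qquad \tau_k=\sum_iv_i(H_k)_{ii},$$
$$b=\Phi_0^2/f_0\ge1,\qquad V_k=b\,\sigma^2D_k.$$
Note that $v_i\le B^2$ and $\mathbb Ev_i\le\sigma^2$. We first deduce the theorem from the bound
$$\mathbb E\max_k(\tau_k-20V_k)_+\le C. \tag{6.2}$$

Apply Lemma 3.3 in $(\mathbb R^n,\|\cdot\|_n)$ with $y=\hat W$, $\theta=r_T$ and $t=r_m$. Since $|\hat W-W|^2\le B^2A$ and $\kappa\ge128\cdot21$,
$$n\big\{4\|Q_k(y-\theta)\|_n^2-\mathrm{pen}(k)\big\}\le8\Delta_k+128(\tau_k-20V_k)_++8B^2(16+A), \tag{6.3}$$
where $\Delta_k=\big(|Q_k\varepsilon|^2-16(\tau_k+B^2+V_k)\big)_+$.

The projector $Q_k$ depends only on the design, and $Q_k-H_k$ is a projector of rank at most one. Let $(e_i)$ be the canonical basis of $\mathbb R^n$. Given the design, Lemma 3.2 applies to the centered vectors $\varepsilon_iQ_ke_i$, with $w=B^2$ and $V=\tau_k+B^2+V_k$. It gives
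$$\mathbb E\Delta_k\le cB^2e^{-\sqrt{pD_k}/8}.$$
By (2.2), (6.2) and Lemma 3.1, the maximum over $k$ of the right side of (6.3) has bounded expectation. As $\mathbb E\|r_m-r_T\|_n^2\le f_1\|r_m-r_T\|^2$, the theorem follows.

*Proof of (6.2) for the models with $D_k\le pn$.* Let $\varphi$ list a basis of $S_k$ that is orthonormal in $\mathbb L^2(f\,dx)$. By (2.1), $|\varphi|^2\le bD_k$. The matrices
$$K=\frac1n\big(\langle\varphi(X_i),\varphi(X_j)\rangle\big)_{i,j},\qquad \Gamma=\frac1n\sum_i\varphi(X_i)\varphi(X_i)^\top$$
have the same nonzero eigenvalues, and $H_k$ projects onto the range of $K$. Hence
$$H_k\preceq H_k+K^2=2K+(H_k-K)^2,\qquad \operatorname{tr}(H_k-K)^2\le|\Gamma-I|^2.$$
With $\bar v=n^{-1}\sum_iv_i$, this gives $\tau_k\le2bD_k\bar v+B^2|\Gamma-I|^2$. Consequently
$$(\tau_k-20V_k)_+\le2bn(\bar v-2\sigma^2)_++\big(B^2|\Gamma-I|^2-16V_k\big)_+.$$

The first term does not depend on $k$. Since $(x-s)_+\le x^2/(4s)$ for $s>0$, its mean is at most $2bn\operatorname{Var}(\bar v)/(4\sigma^2)\le bB^2/2$.

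For the second term, put $\xi_i=B\varphi(X_i)\varphi(X_i)^\top/n$, whose centered sum is $B(\Gamma-I)$. Then
$$|\xi_i|\le bB,\qquad\sum_i\mathbb E\langle U,\xi_i\rangle^2\le bB^2|U|^2,\qquad\sum_i\mathbb E|\xi_i|^2\le\frac{bB^2D_k^2}n\le V_k.$$
By Lemma 3.2 with $w=b^2B^2$, and by (2.2), the means of the second terms have a bounded sum over $k$.

This proves the theorem when $N_n\le pn$. The next section proves (6.2) for the remaining models. □

### 6.6. Proof of (6.2) for the models with $D_k>pn$

For a finite-dimensional function space $S$, define the leverage
$$\ell_S(x;x_1,\dots,x_j)=\sup_{t\in S}\frac{t(x)^2}{t(x)^2+t(x_1)^2+\dots+t(x_j)^2},\qquad \frac00=0.$$
Thus $(H_k)_{11}=\ell_{S_k}(X_1;X_2,\dots,X_n)$. A leverage increases when $S$ is enlarged or when some of the $x_i$ are removed. The leverages of $j+1$ points, each relative to the others, add up to the rank of a projector, which is at most $\dim S$. For i.i.d. points, exchangeability therefore gives
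$$\mathbb E\,\ell_S(X_0';X_1',\dots,X_j')\le\frac{\dim S}{j+1}. \tag{6.4}$$
Symmetry turns this into a pointwise bound. We claim that, for independent uniform $X_i'$ and almost every $x$,
$$\mathbb E\,\ell_{S_k}(x;X_1',\dots,X_j')\le\frac{\Phi_0^2D_k}{j+1}. \tag{6.5}$$

*Families [T] and [DP].* View a trigonometric coordinate as a point on a circle. For a polynomial coordinate with $2^q$ cells, view the position within each cell as the height of a point on a two-dimensional sphere. By Archimedes' theorem, a uniform point on the $2^q$ spheres gives a uniform coordinate. Enlarge the univariate space to all functions that are polynomials of degree at most $r$ on each sphere. Its dimension becomes $2^q(r+1)^2$.

In both cases the resulting dimension equals $|\varphi(0)|^2$, where $\varphi$ lists an orthonormal basis of the original univariate space. For Legendre polynomials this is the identity $\sum_{s=0}^r(2s+1)=(r+1)^2$. The equality passes to tensor products and to additive models. By (2.1), the enlarged model thus has dimension at most $\Phi_0^2D_k$.

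Rotations, and permutations of the spheres, act transitively in each coordinate. They preserve the uniform law and the enlarged model. Its expected leverage is therefore the same at every point, and (6.4) gives (6.5).

*Family [W].* Let $\ell(x)=\ell_{\tilde S_k}(x;X'_1,\dots,X'_j)$. For $x$ in a box $I$ of the grid, $t\in\tilde S_k$ and $s=\sum_it(X_i')^2$, (2.3) gives
$$\frac{t(x)^2}{t(x)^2+s}\le\frac{\sup_It^2}{\sup_It^2+s}\le\frac{K_2}{\mathrm{vol}(I)}\int_I\frac{t^2}{t^2+s}\le\frac{K_2}{\mathrm{vol}(I)}\int_I\ell.$$
The space $\tilde S_k$ is invariant under translations of the grid modulo one. So $\mathbb E\ell$ has the same average on every box, and (6.4) bounds this average by $K_1D_k/(j+1)$. This proves (6.5).

*The mean of $\tau_k$.* Since $f\ge f_0$, the law of $X_i$ is a mixture that gives weight $f_0$ to the uniform law. Among $X_2,\dots,X_n$, keep only the points drawn from that component. Their number $L$ is binomial with parameters $n-1$ and $f_0$, so $\mathbb E(L+1)^{-1}\le1/(nf_0)$. Conditioning on $X_1$ and using (6.5), we find
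$$\mathbb E\tau_k=n\,\mathbb E\big[v_1(H_k)_{11}\big]\le V_k.$$

*The deviations of $\tau_k$.* Deleting $X_i$ increases the other leverages and does not increase the rank. Their total increase is therefore at most $(H_k)_{ii}\le1$. Hence deleting a point changes $\tau_k$ by at most $B^2$, and replacing it changes $\tau_k$ by at most $2B^2$.

The bounded differences inequality [16] states that a function of $n$ independent variables, which changes by at most $a$ when one variable is replaced, exceeds its mean by $s$ with probability at most $e^{-2s^2/(na^2)}$. Here $V_k\ge p^2B^2n$ and $\tau_k\le nB^2$, so
$$\mathbb E(\tau_k-2V_k)_+\le nB^2e^{-p^4n/2}.$$
Summing over at most $n^d$ models completes the proof of (6.2). □

### 6.7. Proof of Proposition 5.1

Take $T=1$ and $C_i\ge2$, so that $\hat W_i=W_i=Y_i\wedge1$. Put $f_0=\min\{1,1/(16\kappa)\}$. On $[0,1/2)$, let $f=f_0$ and let $Y$ equal $0$ or $2$ with equal probabilities. On $[1/2,1]$, let $f=2-f_0$ and $Y=0$. Then $r_T=\frac12\mathbf 1_{[0,1/2)}$ and $\sigma^2=f_0/4$.

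Fix an integer $j\ge\max(K,1/f_0)$, and take $N_n=2^q$ and $n=j2^q$ with $q\ge1$. Let $\bar r$ be the least-squares fit on $\mathcal S_n$. The selection rule and Pythagoras' theorem give
$$\|\tilde r-\bar r\|_n^2=\gamma_n^{MS}(\tilde r)-\gamma_n^{MS}(\bar r)\le\frac{\kappa\sigma^2}j\le\frac1{64j}.$$
Each of the $N_n/2$ cells in the left half is occupied with probability at least $1-e^{-jf_0}\ge1/2$. Given the design, each such occupied cell contributes $1/(4n)$ to the mean of $\|\bar r-r_T\|_n^2$. Thus $\mathbb E\|\bar r-r_T\|_n^2\ge1/(16j)$, and
$$\mathbb E\|\tilde r-r_T\|_n^2\ge\frac12\,\mathbb E\|\bar r-r_T\|_n^2-\frac1{64j}\ge\frac1{64j}$$
for every $q$. □

### 6.8. Proof of Remark 5.3

Lemma 3.3 is deterministic, so it applies to the random penalty $\widehat{\mathrm{pen}}$. The previous bounds increase by at most
$$2\,\widehat{\mathrm{pen}}(m)+2\max_k\big(\mathrm{pen}(k)-\widehat{\mathrm{pen}}(k)\big)_+.$$
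Put $s^2=n^{-1}\sum_iW_i^2$. Then $(s-\hat\sigma)^2\le B^2A/n$, so Lemma 3.1 gives $\mathbb E\,\widehat{\mathrm{pen}}(m)\le8\,\mathrm{pen}(m)+C/n$. Since $D_k\le n$, the maximum is at most a constant times $(\sigma^2-4\hat\sigma^2)_+$. Finally,
$$\mathbb E(\sigma^2-4\hat\sigma^2)_+\le\mathbb E(\sigma^2-2s^2)_++\frac{4B^2\,\mathbb EA}n\le\frac{\operatorname{Var}(s^2)}{\sigma^2}+\frac{4B^2\,\mathbb EA}n\le\frac{B^2(1+4\,\mathbb EA)}n.\qquad\square$$
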